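# Breaking the Factor Two for the Ulam Center with Squared Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A consensus ranking that is good on average can serve a minority of voters badly. The *center* problem therefore asks for a ranking that minimizes the largest distance to any voter. Under the Ulam metric, every input ranking is a 2-approximation, and it has been open whether a polynomial-time algorithm can achieve a smaller constant when the number of voters is unrestricted. We give a deterministic **1.94-approximation**. More strongly, we compute a polynomial-size list in which every possible ranking is matched, up to a factor 1.94, **for all voters simultaneously**. The factor therefore also holds for every monotone norm of the distances and for any fixed number of clusters. For the Ulam median we obtain $17/9+\varepsilon$, improving the previous factor 1.968. The method uses a squared-loss penalty resembling the one that Jin, Xie, Liu and Zhang used to make fair retraining stable.

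## 1 Introduction

Rank aggregation combines the preferences of many voters, and it is used in elections, search and genome comparison. When rankings differ through the displacement of individual items, a natural measure of disagreement is the **Ulam distance** $d$: the least number of items that must be moved to turn one ranking into the other. Given rankings $\sigma_1,\dots,\sigma_m$ of $n$ items, the two standard solutions are the **median** and the **center**,

$$
\pi^{\rm med}\in\operatorname*{argmin}_\pi\sum_{i=1}^m d(\pi,\sigma_i),
\qquad
\pi^{\rm cen}\in\operatorname*{argmin}_\pi\max_{i\in[m]}d(\pi,\sigma_i).
$$

For both objectives, the best input ranking is a 2-approximation. For the median, Chakraborty, Das and Krauthgamer (2021) went below 2. The factor was later reduced to 1.999 (Chakraborty, Das and Krauthgamer 2023) and to 1.968 (Carmel, Das and Nguyen 2026; see also Azgor et al. 2026b).

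The center has resisted these methods. Chakraborty, Gajjar and Jha (2021) achieve a factor below $3/2$, but in polynomial time only for a constant number of voters. Azgor et al. (2026a) rule out an approximation scheme unless P = NP. They list as open whether the factor 2 can be beaten when $m$ is part of the input.

We show that it can. Our method has a parallel in the work of Jin et al. (2024) on performative prediction. They show that variance penalties and worst-case reweighting can destabilize retraining. Their remedy is the convex objective *loss plus $\rho$ times squared loss*, which they relate to a reweighting guided by the current losses.

We apply an objective of the same form to the *items*. For a small panel of voters, the loss of an item is the fraction of the panel that misplaces it. A panel minimizing the penalized objective satisfies a stability inequality against every voter, including those outside the panel. Two cases then arise.

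- If the squared term is small, a least-squares fit to the panel is close enough to the unknown optimum.
- If the squared term is large, a random panel member is good for each voter in expectation. We turn this lottery into one ranking by splicing $O(\log m)$ pieces of the panel's rankings.

The distinction between overlapping and nearly disjoint errors comes from the work on the median. That work needs only an average guarantee, so it never has to replace a lottery by a single ranking that satisfies everyone. This replacement is our main technical step. Appendix A gives further credits.

Section 2 fixes notation, and Section 3 shows how the median can be unfair. Section 4 describes our constructions, and Section 5 states their guarantees. The remaining proofs are in Appendix B.

## 2 Preliminaries

**Rankings and distance.** A ranking is a string that contains each symbol of $[n]$ exactly once. Two strings *agree off* a set $X$ if they become equal when the symbols of $X$ are deleted.

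**Definition 2.1 (Ulam distance).** $d(\pi,\sigma)$ is the least size of a set off which $\pi$ and $\sigma$ agree.

Thus $d(\pi,\sigma)$ is $n$ minus the length of a longest common subsequence, and a smallest such set can be found in polynomial time. If $\pi,\pi'$ agree off $X$ and $\pi',\sigma$ agree off $I$, then $\pi,\sigma$ agree off $X\cup I$. Hence

$$
d(\pi,\sigma)\le |I|+|X\setminus I|. \tag{1}
$$

**Concentration.** We use one external theorem.

**Lemma 2.2 (McDiarmid 1989).** Let $F$ be a function of $L$ independent random variables that changes by at most $b$ when one variable is changed. Then $\Pr[F\ge \mathbb EF+t]\le\exp(-2t^2/(Lb^2))$ for $t>0$.

## 3 Unfairness in Ulam aggregation

**Problem formulation.** The input consists of $m\ge2$ rankings. The analysis compares our output with an arbitrary *target* ranking $\pi^*$, such as an optimal center. Write

$$
r_i=d(\pi^*,\sigma_i),\qquad r=\min_i r_i .
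$$

For each voter, fix an *error set* $I_i$ of size $r_i$ off which $\sigma_i$ and $\pi^*$ agree. The algorithm knows neither the target nor the error sets.

**Polarization of the median.** Better median algorithms do not by themselves help with the center.

**Proposition 3.1.** For every $R\ge1$, there is an instance with optimal radius $R$ on which the unique median and every input have radius $2R$.

*Proof.* Let $\sigma$ be a ranking of $4R$ symbols. Divide it into $2R$ adjacent pairs, and obtain $\sigma'$ by swapping each pair. Then $d(\sigma,\sigma')=2R$, and swapping half of the pairs gives distance $R$ to both. For the input $(\sigma,\sigma,\sigma')$, the total distance of any $\pi$ is at least $2R+d(\pi,\sigma)$. So $\sigma$ is the unique median. ∎

## 4 Finding fair consensus rankings

### 4.1 Fair lists

We aim for a guarantee that does not depend on how the voters' distances are combined.

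**Definition 4.1 (Fair list).** A list of rankings is *$\alpha$-fair* if, for every target $\pi^*$, it contains a ranking $\pi$ with

$$
d(\pi,\sigma_i)\le\alpha\,d(\pi^*,\sigma_i)\qquad\text{for all }i\in[m].
$$

### 4.2 Simple designs stop at factor two

**Example 4.2 (Returning an input).** The input nearest to $\pi^*$ is within $r+r_i\le2r_i$ of voter $i$. So the inputs form a 2-fair list. By Proposition 3.1, this factor is tight.

**Example 4.3 (Repeated reweighting of voters).** One could repeatedly compute a weighted median and raise the weight of the worst-served voter. Consider the two rankings $\sigma,\sigma'$ above. With unequal weights, the heavier ranking is the unique weighted median. With equal weights, both remain optimal. Even an exact solver can therefore alternate between them, and every iterate then has ratio 2.

### 4.3 Designs based on the squared penalty

**Penalized panels.** A *panel* is a tuple $T=(\tau_1,\dots,\tau_k)$ of input rankings, with repetition allowed. Let $E_j$ be the error set of $\tau_j$. The loss of symbol $v$ is

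$$
p(v)=\tfrac1k\,|\{j:v\in E_j\}|.
$$

Define the total loss, the total squared loss and the overlap with voter $i$ by

$$
M=\sum_v p(v),\qquad S=\sum_v p(v)^2,\qquad o_i=\sum_{v\in I_i}p(v).
$$

The algorithm tries all panels of a fixed size. The analysis selects one by minimizing

$$
\Psi(T)=M+\rho S,\qquad \rho=8/15. \tag{2}
$$

**Least-squares fit.** An *alignment* of a ranking $\pi$ with the panel is a tuple of sets $(J_1,\dots,J_k)$ such that $\pi$ and $\tau_j$ agree off $J_j$. It has losses $q(v)=|\{j:v\in J_j\}|/k$. Put $\psi(x)=\min\{x,1/2\}^2$. Let $\operatorname{Fit}(T)$ be the ranking in a pair (ranking, alignment) that minimizes

$$
\sum_v\psi(q(v)). \tag{3}
$$

The truncation at $1/2$ makes this problem exactly solvable by dynamic programming.

**Splicing.** A *segmentation* with $L$ pieces is a coordinatewise nondecreasing sequence of cuts

$$
(0,\dots,0)=x^0\le x^1\le\dots\le x^L=(n,\dots,n)
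$$

in $\{0,\dots,n\}^k$. *Version $j$ of piece $\ell$* is the substring of $\tau_j$ at positions $x_j^{\ell-1}+1,\dots,x_j^\ell$. Let $f_\ell(v)$ be the fraction of the versions of piece $\ell$ that contain $v$. Then $\sum_\ell f_\ell(v)=1$.

Given a pair $(j_\ell,z_\ell)\in[k]^2$ for each piece, the *splice* is the ranking formed as follows.

1. Concatenate version $j_\ell$ of piece $\ell$, for $\ell=1,\dots,L$.
2. Among the copies of each symbol $v$, keep the one whose piece has the largest priority $z_\ell f_\ell(v)$. Break ties toward smaller $\ell$.
3. Append the missing symbols in increasing order.

**Comparison & discussion.** By (1), a random panel member has expected distance at most $r_i+M-o_i$ from voter $i$. Suppose for illustration that all $r_i$ equal $R$. A panel minimizing (2) then has $o_i\ge S$ up to a small error, so the lottery costs about $2R-S$. Splicing gives back half of this gain, because it sometimes keeps the wrong copy of a symbol. The fit costs at most $R+8S$. For every $S$, one of $2R-S/2$ and $R+8S$ is at most $33R/17$. The next section makes this precise and sharpens it slightly.

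## 5 Theoretical analysis

Algorithm 1 uses the parameters

$$
k=3000,\qquad r_0=6600\,k^9\lceil\ln m\rceil.
$$

The lists $\operatorname{Splices}$ and $\operatorname{Merges}$ are supplied by Propositions 5.3 and 5.4.

> **Algorithm 1: Fair list construction**
>
> 1. Start with the list $\mathcal L=\{\sigma_1,\dots,\sigma_m\}$.
> 2. For each integer $1\le r<r_0$, add $\operatorname{Merges}(r)$.
> 3. For each panel $T$ of size $k$, add $\operatorname{Fit}(T)$.
> 4. For each such panel and each integer $r_0\le r\le n$, add $\operatorname{Splices}(T,r)$.
> 5. Return $\mathcal L$.

The first proposition expresses the stability of a penalized panel. When symbol $v$ has weight $1+2\rho p(v)$, no voter's error set is much lighter than the panel average.

**Proposition 5.1 (Existence of a stable panel).** Fix a target with $r\ge1$. Let $T$ minimize (2) among the panels of size $k$ whose members are within distance $3r$ of the target. Then every voter $i$ satisfies

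$$
\tfrac{15}{16}r_i+o_i\ \ge\ \tfrac{15}{16}M+S-\frac{3r}{k}. \tag{4}
$$

**Proposition 5.2 (Guarantee of the fit).** For a panel of any size $k$, $\operatorname{Fit}(T)$ can be computed in time $(2n+2)^k\operatorname{poly}(n,k)$. For every target and every voter,

$$
d(\operatorname{Fit}(T),\sigma_i)\le r_i+8S-4\sum_{v\in I_i}p(v)^2. \tag{5}
$$

**Proposition 5.3 (Guarantee of splicing).** Given a panel $T$ and an integer $r_0\le r\le n$, one can compute in polynomial time a list $\operatorname{Splices}(T,r)$ with the following property. For every target with $|E_j|\le3r$ for all $j$, some member $\pi$ satisfies

$$
d(\pi,\sigma_i)\le r_i+M-o_i+\frac S2+\frac{4r}{k}\qquad\text{for all }i. \tag{6}
$$

Splicing relies on concentration, which requires a radius of at least order $\log m$. Smaller radii are handled by enumeration.

**Proposition 5.4 (Small radius).** Given $r\ge1$, one can compute in time $2^{O(r)}\operatorname{poly}(n,m)$ a list $\operatorname{Merges}(r)$ with the following property. For every target with $\min_i r_i=r$, some member $\pi$ satisfies $d(\pi,\sigma_i)\le\frac32r_i$ for all $i$.

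Together, these propositions give the main result.

**Theorem 5.5 (A fair list below factor two).** Algorithm 1 is deterministic, runs in time polynomial in $n$ and $m$, and returns a 1.94-fair list. In particular, the Ulam center has a deterministic polynomial-time 1.94-approximation.

**Other fairness objectives.** The same list serves many objectives at once.

**Corollary 5.6.** Let $N:\mathbb R_{\ge0}^m\to\mathbb R_{\ge0}$ be coordinatewise nondecreasing and positively homogeneous of degree one. Suppose its values can be compared in polynomial time. For every fixed $\kappa\ge1$, the problem

$$
\min_{\pi_1,\dots,\pi_\kappa}N\Big(\big(\min_{a\le\kappa}d(\pi_a,\sigma_i)\big)_{i\in[m]}\Big)
$$

has a deterministic polynomial-time 1.94-approximation.

*Proof.* Replace each ranking of an optimal solution by its counterpart in $\mathcal L$. Every coordinate grows by a factor of at most 1.94. It therefore suffices to try all $\kappa$-tuples from $\mathcal L$. ∎

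The median needs no splicing, and its factor is smaller.

**Theorem 5.7 (Median).** For every $\varepsilon\in(0,1)$, the Ulam median with nonnegative voter weights has a deterministic $(17/9+\varepsilon)$-approximation using $(mn)^{O(1/\varepsilon)}$ arithmetic operations.

## 6 Conclusions & limitations

The factor 2 is not a barrier for the Ulam center, and the improvement holds for every voter at once. The result is theoretical: the exponent in the running time of Algorithm 1 is an enormous constant, and we report no experiments. We have not optimized the factor 1.94. An approximation scheme is impossible unless P = NP (Azgor et al. 2026a), and the best achievable constant remains undetermined.

## A Related works

**Ulam aggregation.** Bachmaier et al. (2015) prove that the center problem is NP-hard and record the 2-approximation. Chakraborty, Das and Krauthgamer (2021, 2023) introduced the analysis through error sets relative to an optimum. When these sets overlap, some input is a good median. When they are nearly disjoint, the optimum can be approximately reconstructed. Their later algorithm reconstructs it from the majority tournament of five inputs. Carmel, Das and Nguyen (2026) also work with small subsets of the inputs.

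We keep this case distinction and replace the tournament by the fit (3). Dynamic programming over several strings is classical (Sankoff 1975). It also underlies the algorithms for a constant number of voters (Chakraborty, Das and Krauthgamer 2021; Chakraborty, Gajjar and Jha 2021).

**Centers in other metrics.** For the Hamming center, Li, Ma and Wang (2002) combine a constant number of inputs, randomized rounding, and enumeration at logarithmic radius. We follow this broad plan. Their rounding acts on fixed coordinates, which the Ulam metric lacks, and Lemma B.1 provides a substitute. The exchange argument in Proposition 5.1 is of the kind used for core-sets and sparse convex optimization (Bădoiu and Clarkson 2003; Clarkson 2010). The interval construction in Proposition 5.2 is the standard weighted coloring of a comparability graph (Golumbic 1980).

**Squared penalties.** The form of (2) resembles the objective of Jin et al. (2024), and its reading as a stable loss-guided weighting is adapted from them. They do not study rank aggregation, and our proofs do not rely on their theorems.

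## B Proofs for the theoretical results

### B.1 Proof of Proposition 5.1

Put $c=15/16$. Minimizing (2) is the same as minimizing $2cM+S$.

First let $r_i\le3r$. Replacing $\tau_j$ by $\sigma_i$ gives an admissible panel and changes $p$ by $(\mathbf 1_{I_i}-\mathbf 1_{E_j})/k$. Since $\|\mathbf 1_{I_i}-\mathbf 1_{E_j}\|_2^2\le6r$, minimality gives

$$
0\le\frac2k\Big(c\,(r_i-|E_j|)+o_i-\sum_{v\in E_j}p(v)\Big)+\frac{6r}{k^2}.
$$

The average of $|E_j|$ over $j$ is $M$, and the average of $\sum_{v\in E_j}p(v)$ is $S$. Averaging therefore proves (4).

Now let $r_i>3r$, and let $i_0$ be a voter with $r_{i_0}=r$. Since $o_{i_0}\le r$,

$$
cr_i+o_i\ge3cr\ge(c+1)r\ge cr_{i_0}+o_{i_0}.
$$

So (4) for $i$ follows from (4) for $i_0$. ∎

### B.2 Proof of Proposition 5.2

**Computing the fit.** Consider the acyclic graph on $\{0,\dots,n\}^k$ in which coordinate $j$ counts the symbols already read from $\tau_j$. There are two kinds of step.

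- A *skip* advances one coordinate by one and has reward 0.
- A *match* advances a set $A$ of more than $k/2$ coordinates by one. It is allowed when these strings have the same next symbol, and it has reward $1/4-(1-|A|/k)^2$.

Take a path from $(0,\dots,0)$ to $(n,\dots,n)$. No symbol is matched twice, because two majorities intersect and each string contains the symbol once. List the matched symbols in path order and append the others. Let $J_j$ consist of the symbols that are not matched in coordinate $j$. This gives a ranking and an alignment whose value (3) is $n/4$ minus the reward of the path.

Conversely, take any ranking with an alignment. Process the symbols with $q(v)<1/2$ in the order of that ranking. For each one, skip forward to it in the strings $j$ with $v\notin J_j$, and match it there. Finish with skips. This path has reward $n/4-\sum_v\psi(q(v))$.

A maximum-reward path therefore solves (3), and it can be found in the stated time.

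Let $\pi=\operatorname{Fit}(T)$, with alignment $(J_j)$ and losses $q$. The target with the alignment $(E_j)$ is feasible, so

$$
\sum_v\psi(q(v))\le\sum_v\psi(p(v))\le S. \tag{7}
$$

**Comparing the fit with the target.** Write $u\prec v$ if $u$ precedes $v$ in $\pi^*$ and follows it in $\pi$. This is a strict partial order. The symbols of any antichain form a common subsequence of $\pi$ and $\pi^*$. Put

$$
s(v)=p(v)+q(v),\qquad y(v)=\max\{0,\,1-2s(v)^2\}.
$$

We claim that every chain $Q$ has $\sum_{v\in Q}y(v)\le1$. Discard the symbols with $y(v)=0$. If at most one symbol remains, the claim is clear, so assume $|Q|\ge2$.

Two symbols outside $E_j\cup J_j$ have the same order in $\pi^*$, $\tau_j$ and $\pi$. Hence $Q$ contains at most one such symbol for each $j$. Averaging over $j$ gives $\sum_{v\in Q}(1-s(v))\le1$. The inequality $(2s-1)^2\ge0$ is equivalent to $1-2s^2\le2(1-s)-\frac12$. Therefore

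$$
\sum_{v\in Q}y(v)\le2-\frac{|Q|}2\le1,
$$

which proves the claim.

Let $H(v)$ be the largest $y$-weight of a chain lying strictly below $v$. By the claim, the intervals $[H(v),H(v)+y(v))$ lie in $[0,1)$. If $u\prec v$, then $H(v)\ge H(u)+y(u)$, so comparable symbols have disjoint intervals.

Choose a uniform point of $[0,1)$. The symbols whose intervals contain it form an antichain. Let $X$ be the complement of this antichain. Then $\pi$ and $\pi^*$ agree off $X$, and

$$
\Pr[v\in X]=\min\{1,\,2(p(v)+q(v))^2\}\le4\psi(p(v))+4\psi(q(v)).
$$

For the last inequality, the right side is at least 1 if either loss is at least $1/2$. Otherwise, use $2(p+q)^2\le4p^2+4q^2$.

By (1) and (7),

$$
d(\pi,\sigma_i)\le r_i+\mathbb E|X\setminus I_i|\le r_i+4\sum_{v\notin I_i}p(v)^2+4S.
$$

This is (5). ∎

### B.3 Proof of Proposition 5.3

Set

$$
g=\lfloor r/r_0\rfloor,\qquad h=66k^3g.
$$

Then $1\le g\le h\le r$ and $r/g\le2r_0=O(\log m)$. Constants in this subsection may depend on $k$.

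A piece has *width at most $b$* if all its versions agree off one set of at most $b$ symbols.

A segmentation is *faithful* for sets $E_j'\supseteq E_j$ if there is a map $\operatorname{home}:[n]\to[L]$, nondecreasing along $\pi^*$, with the following property: for every $j$, every $v\notin E_j'$ lies in version $j$ of piece $\operatorname{home}(v)$.

**Lemma B.1 (Few segmentations suffice).** From $T$ and $r$, one can compute in polynomial time a family of segmentations, each with at most $22k^2r/h$ pieces. For every target with all $|E_j|\le3r$, some member of the family has both of these properties:

1. Every piece has width at most $3kh$.
2. It is faithful for sets $E_j'\supseteq E_j$ with $|E_j'\setminus E_j|\le r/(3k)$.

*Proof.* We first construct a suitable segmentation using the target. We then show that it has a description of $O(\log m)$ bits that can be decoded without the target.

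**Step 1: markers.** If some $d(\tau_1,\tau_j)$ exceeds $6r$, no target qualifies, and we return the empty family. Otherwise, compute for each $j$ a smallest set off which $\tau_1$ and $\tau_j$ agree. Let $D$ be the union of these sets. All panel members agree off $D$, and $|D|\le6kr$.

In each $\tau_j$, call every $h$-th occurrence of a symbol of $D$ a *marker*. There are at most $6k^2r/h$ markers in total. They do not depend on the target.

**Step 2: the target's path.** Build a monotone path in $\{0,\dots,n\}^k$ by processing the symbols in the order of $\pi^*$. For symbol $v$, let $A(v)=\{j:v\notin E_j\}$. If $A(v)$ is nonempty, skip forward to $v$ in the strings of $A(v)$, advancing one coordinate by one at each step. Then read $v$ in all these strings in one *joint step*. This is possible because the symbols outside $E_j$ occur in $\tau_j$ in target order. At the end, skip the remaining symbols. Every step involves only one symbol.

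Call a symbol an *anchor* if it lies outside $D\cup E_1\cup\dots\cup E_k$. At most $9kr$ symbols are not anchors. The joint step of an anchor advances all $k$ coordinates.

Removing the anchor steps divides the path into *gaps*. The *length* $\lambda$ of a gap is the $\ell_1$-distance between its endpoints. A gap has at most $\lambda$ steps, and the lengths of all gaps sum to at most $9k^2r$. A gap is *marked* if one of its steps passes a marker.

**Step 3: exact cuts.** Cut the path at both ends of each marked gap, and after every $h$ steps inside it. The number of pieces satisfies

$$
L\le\frac{9k^2r}h+2\cdot\frac{6k^2r}h+1\le\frac{22k^2r}h .
$$

A piece inside a marked gap involves at most $h$ symbols, so it has width at most $h$.

Any other piece contains no marker. Each of its versions therefore has fewer than $h$ symbols of $D$. Each of its two endpoints is an end of the path or an endpoint of an anchor step. At such a point, all $k$ prefixes contain the same symbols outside $D$. So the versions agree off $D$, and the piece has width at most $kh$.

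Let $\operatorname{home}(v)$ be the piece containing the joint step of $v$. If $A(v)$ is empty, give $v$ the home of its predecessor in $\pi^*$, or home 1 if it has no predecessor. This map shows that the segmentation is faithful for $(E_j)$.

**Step 4: rounding.** For a point $x$, put $[x]=(\lceil x_j/g\rceil)_{j\le k}$. Replace each cut $x$ by the point with coordinates $\min\{n,g[x]_j\}$. This preserves monotonicity and both ends of the segmentation.

Each cut moves past fewer than $g$ symbols in each string. Deleting the symbols passed by the two boundaries of a piece makes its old and new versions equal. Its width is thus at most $kh+2kg\le3kh$.

Form $E_j'$ by adding to $E_j$ the symbols that change piece in $\tau_j$. There are at most $Lg\le r/(3k)$ of them. With the same home map, the rounded segmentation is faithful for $(E_j')$.

**Step 5: a short description.** For a marker in $\tau_j$, let $u$ be the last symbol outside $D$ that precedes it in $\tau_j$. The marker's *reference point* $w$ is the vector of positions of $u$ in the $k$ strings. If there is no such $u$, let $w=0$. Reference points can be computed without the target.

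Suppose the marker belongs to a gap with endpoints $a\le a'$. The symbols outside $D$ include all anchors and have the same order in all panel members. In this order, $u$ is at or after the anchor opening the gap and before the anchor closing it, whenever these anchors exist. Hence $a\le w\le a'$. If $u$ does not exist, the gap is the first one and $w=a=0$.

To describe the rounded cuts, first name a subset of the markers containing exactly one marker from each marked gap. This takes at most $6k^2r/h$ bits. The reference points of these markers increase in the order of the gaps, so their order is known.

For each chosen marker, describe a walk in $\mathbb Z^k$ by unit moves. It starts at $[w]$, goes to $[a]$, and then visits $[x]$ for the successive cuts $x$ of that gap. Use two further instructions, "record a cut" and "stop". The cuts are monotone and $a\le w\le a'$, so the walk needs at most $2(\lambda/g+k)$ unit moves.

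Over all marked gaps, this is a word of length $O(r/g)$ over an alphabet of size $2k+2$. The whole description has $O(r/g)=O(\log m)$ bits. Decode every description of at most this length, and keep the valid segmentations with at most $22k^2r/h$ pieces. ∎

**The list.** Let $\operatorname{Splices}(T,r)$ contain every splice of every segmentation from Lemma B.1. Each segmentation has $L=O(\log m)$ pieces, and hence at most $k^{2L}=m^{O(1)}$ splices. The list can therefore be computed in polynomial time.

Fix a target and the segmentation that the lemma provides for it. Choose all $j_\ell$ and $z_\ell$ independently and uniformly from $[k]$, and let $\pi$ be the resulting splice. We show that (6) holds with positive probability.

**Expectation.** Put $p'(v)=|\{j:v\in E_j'\}|/k$. Then $p'\ge p$ and $\sum_v(p'(v)-p(v))\le r/(3k)$.

Call a symbol $v$ with home $t$ *good* if $v\notin E'_{j_t}$ and its copy in piece $t$ is kept. Good symbols appear in $\pi$ in target order. For different homes, this follows from the monotonicity of the home map. For equal homes, it holds because $\tau_{j_t}$ and $\pi^*$ agree off $E'_{j_t}$.

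Fix $v$ with home $t$ and $p'(v)<1$. Faithfulness gives

$$
f_t(v)\ge1-p'(v),\qquad \sum_{\ell\ne t}f_\ell(v)\le p'(v).
$$

A piece $\ell\ne t$ supplies a copy of $v$ with probability $f_\ell(v)$. Independently of the chosen versions,

$$
\Pr\big[z_\ell f_\ell(v)\ge z_tf_t(v)\big]
\le\frac{\mathbb E z_\ell}{k}\cdot\frac{f_\ell(v)}{f_t(v)}
=\frac{k+1}{2k}\cdot\frac{f_\ell(v)}{f_t(v)}.
$$

These events are also independent of $j_t$. A union bound over the competing pieces gives

$$
\Pr[v\text{ is not good}]
\le p'(v)+(1-p'(v))\,\frac{k+1}{2k}\sum_{\ell\ne t}\frac{f_\ell(v)^2}{f_t(v)}
\le e(p'(v)),
$$

where $e(x)=x+\frac{k+1}{2k}x^2$. The final bound also holds when $p'(v)=1$, since $e(1)\ge1$.

The function $e$ is 3-Lipschitz on $[0,1]$, and $S\le M\le3r$. Applying (1) to the set of symbols that are not good, we obtain

$$
\begin{aligned}
\mathbb E\,d(\pi,\sigma_i)
&\le r_i+\sum_{v\notin I_i}e(p(v))+\frac rk\\
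&\le r_i+M-o_i+\frac S2+\frac{S}{2k}+\frac rk\\
&\le r_i+M-o_i+\frac S2+\frac{3r}k .
\end{aligned}\tag{8}
$$

**Concentration.** Let $Z_\ell$ be a set of at most $3kh$ symbols off which the versions of piece $\ell$ agree. A symbol outside $Z_\ell$ occurs in all these versions or in none. In the first case, it occurs in no other piece and is always kept. In the second case, its copies and their priorities do not depend on $(j_\ell,z_\ell)$.

Consequently, two splices that differ only in $(j_\ell,z_\ell)$ agree off $Z_\ell$. Their distances to $\sigma_i$ differ by at most $3kh$.

We have $L(3kh)^2\le198k^4rh$ and $h\le66k^3r/r_0$. Lemma 2.2 therefore gives

$$
\Pr\Big[d(\pi,\sigma_i)\ge\mathbb E\,d(\pi,\sigma_i)+\frac rk\Big]
\le\exp\Big(-\frac{r}{99k^6h}\Big)
\le\exp\Big(-\frac{r_0}{6534k^9}\Big)<\frac1m .
$$

By a union bound over the voters and (8), some splice satisfies (6). ∎

### B.4 Proof of Proposition 5.4

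Put all inputs in the list. Fix a target, and relabel the voters so that $r_1=r$. If $d(\sigma_1,\sigma_i)\le\frac32r_i$ for every $i$, we are done.

Otherwise, relabel the other voters so that $\Delta=d(\sigma_1,\sigma_2)>\frac32r_2$. Since $\Delta\le r+r_2$, we have $r_2<2r$. Thus $U=I_1\cup I_2$ has at most $3r$ symbols.

**A ranking near the target.** The symbols outside $U$ have the same order in $\sigma_1$, $\sigma_2$ and $\pi^*$. They divide these three rankings into corresponding gaps. Call a gap *active* if its strings $X$ in $\sigma_1$ and $Y$ in $\sigma_2$ differ.

The symbols outside $U$, together with those in inactive gaps, form a common subsequence of $\sigma_1$ and $\sigma_2$. So the inactive gaps contain at most $|U|-\Delta$ symbols.

Construct $\pi$ from $\sigma_1$ as follows. Replace each active gap by the symbols of $X$ outside $I_1$ and the symbols of $Y$ outside $I_2$, arranged in target order. This arrangement interleaves a subsequence of $X$ with a subsequence of $Y$. No symbol is duplicated, because every symbol of $U$ lies in $I_1$ or $I_2$. Append the missing symbols in increasing order.

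Every symbol retained in an active gap lies in the same gap of $\pi^*$. Hence $\pi$ and $\pi^*$ agree off the union of $I_1\cap I_2$ and the symbols in inactive gaps. It follows that

$$
d(\pi,\pi^*)\le|I_1\cap I_2|+|U|-\Delta=r+r_2-\Delta<r-\frac{r_2}2\le\frac r2 .
$$

By the triangle inequality, $d(\pi,\sigma_i)\le r_i+r/2\le\frac32r_i$ for every $i$.

**A short description.** Scan $\sigma_1$ and $\sigma_2$ together, starting from the beginning or from the end of the previous active gap. The first mismatch occurs at an offset of at most $\min\{|X|,|Y|\}$ from the start of the next active gap. Here, reaching the end of only one string counts as a mismatch.

Record this offset, $|X|$ and $|Y|$ in unary. Then record which symbols are retained and how they are interleaved. This takes $O(|X|+|Y|)$ bits, since an active gap has $|X|+|Y|\ge1$.

These lengths sum to at most $2|U|\le6r$. So $\pi$ is determined by the pair of inputs and $O(r)$ bits. Decode all such descriptions for all pairs, and keep those that give rankings. ∎

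### B.5 Proof of Theorem 5.5

The panel size $k$ is constant and $r_0=O(\log m)$. By Propositions 5.2–5.4, Algorithm 1 is deterministic and runs in polynomial time.

Fix a target. If $r=0$, the target is itself an input. If $1\le r<r_0$, Proposition 5.4 applies. Assume $r\ge r_0$, and take the panel of Proposition 5.1.

**Case 1: $S\ge M/8$.** Take $\pi$ from Proposition 5.3. Substituting the lower bound on $o_i$ from (4) into (6) gives, for every $i$,

$$
d(\pi,\sigma_i)\le\frac{31}{16}r_i+\frac M{16}-\frac S2+\frac{7r}k
\le\Big(\frac{31}{16}+\frac7{3000}\Big)r_i<1.94\,r_i .
$$

**Case 2: $S<M/8$.** Take $\pi=\operatorname{Fit}(T)$. Since $\frac{15}{16}M+S\ge\frac{17}2S$, inequality (4) implies

$$
8S\le\frac{15}{17}r_i+\frac{16}{17}o_i+\frac{3r}k .
$$

By Cauchy–Schwarz, $\sum_{v\in I_i}p(v)^2\ge o_i^2/r_i$. With $x=o_i/r_i$, inequality (5) then gives

$$
\frac{d(\pi,\sigma_i)}{r_i}
\le\frac{32}{17}+\frac{16}{17}x-4x^2+\frac3k
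\le\frac{32}{17}+\frac{16}{289}+\frac1{1000}<1.94 .
$$

The case distinction does not depend on $i$, so one member of the list serves all voters. Hence the list is 1.94-fair. For the center problem, return its member of smallest radius. ∎

### B.6 Proof of Theorem 5.7

Normalize the voter weights $w_i$ to sum to one, and let the target be an optimal median. Put

$$
\bar p(v)=\sum_{i:\,v\in I_i}w_i,\qquad \bar M=\sum_v\bar p(v),\qquad \bar S=\sum_v\bar p(v)^2.
$$

Then $\bar M$ is the optimal cost. Let $k=\lceil1/\varepsilon\rceil$. The algorithm returns the cheapest ranking among the inputs and the fits of all panels of size $k$.

By (1), some input has cost at most

$$
\sum_{i,j}w_iw_j\,|I_i\cup I_j|=2\bar M-\bar S.
$$

Now draw $k$ panel members independently according to $w$. Then

$$
\mathbb ES=\sum_v\Big(\bar p(v)^2+\frac{\bar p(v)(1-\bar p(v))}k\Big)\le\bar S+\frac{\bar M}k .
$$

By (5), some fit has cost at most $\bar M+8\bar S+8\bar M/k$. The smaller of the two costs is at most

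$$
\frac89\big(2\bar M-\bar S\big)+\frac19\Big(\bar M+8\bar S+\frac{8\bar M}k\Big)
\le\Big(\frac{17}9+\varepsilon\Big)\bar M .
$$

There are $m^k$ panels, and Proposition 5.2 bounds the time for each. ∎
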